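Claude

*Autonomous unpublished manuscript*

*Mathematics*

## Edgeworth Expansions in Total Variation for the Integrated Squared Error of the Wolverton–Wagner Estimate

**ABSTRACT.** We show that the standardized integrated squared error of the Wolverton–Wagner density estimate has an Edgeworth expansion of every order in total variation. The density and the weight are bounded, the density is bounded below on a cube where the weight is not identically zero, and the kernel is mildly smooth in one direction. The reciprocal window volumes are $O(n)$ and their median tends to infinity. For the expansion, the variance of $n$ times the error must grow at most polynomially in this median. No Cramér condition is imposed, and the windows need not be monotone. We also obtain a local limit theorem and, for regular windows, the exact rate of normal approximation.

**Key words:** recursive estimate, integrated squared error, Edgeworth expansion, total variation, local limit theorem.

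**1.** Suppose that $X_1,\dots,X_n$ are independent observations with a common density $f$ on $R^p$, $p\ge1$. Given a kernel $K$ and positive numbers $a_1,\dots,a_n$, put

$$f_n(x)=\frac1n\sum_{i=1}^nK_i(x-X_i),\qquad K_i(x)=a_i^pK(a_ix).$$

Equal $a_i$ give the estimate of Rosenblatt [1] and Parzen [2]. The first $n$ terms of a fixed sequence give the recursive estimate of Wolverton and Wagner [3]. We allow the $a_i$ to depend on $n$, which covers both cases.

Let $r\ge0$ be a weight and $g_n$ a nonrandom function, usually $f$ or $Ef_n$. Set

$$W_n=n\int(f_n-g_n)^2r\,dx-nE\int(f_n-g_n)^2r\,dx,\qquad \sigma_n^2=EW_n^2,\qquad T_n=W_n/\sigma_n .$$

For the Rosenblatt–Parzen estimate, asymptotic normality of $T_n$ goes back to Bickel and Rosenblatt [4] and Hall [5]. For the recursive estimate it was proved by Nadaraya [6] and by Nadaraya and Babilua [7]. In [7] the sequence $a_n$ is monotone, its power means are asymptotically proportional to powers of $a_n$, the convolution $K*K$ satisfies a monotonicity condition, and the bias is small.

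Our purpose is to replace this weak convergence by a complete asymptotic expansion that is uniform over Borel sets. Under conditions $1^0$–$4^0$ below, Theorem 2 gives, for every $s$,

$$\sup_{D}\Big|P(T_n\in D)-\int_Dq_{n,s}(x)\,dx\Big|=O(\sigma_n^{-s-1}),$$

where $q_{n,s}$ is the Edgeworth density of order $s$. These conditions admit all the windows of [7], and all windows $a_i=ci^\alpha$ with $0<\alpha\le1/p$ whatever the size of the bias. They require some smoothness of $K$, which [7] does not. Without that smoothness we prove a Berry–Esseen bound (Theorem 1), which contains the asymptotic normality established in [7]. Theorem 3 gives the exact rate of convergence.

**2.** Write $b_i=a_i^p$, $A_n=\max_{i\le n}b_i$ and $\beta_n=\|Ef_n-g_n\|_\infty$. Let $\nu_n$ be the $\lceil n/2\rceil$-th smallest of $b_1,\dots,b_n$. Let $e$ be the first coordinate vector and $\partial$ the derivative along $e$. We use the following conditions.

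$1^0$. $K\in L_1\cap L_2$ and $\int K=1$. The functions $f$ and $r$ are bounded, $g_n\in L_2$, $\sup_n\|g_n\|_\infty<\infty$, and $A_n=O(n)$.

$2^0$. $\nu_n\to\infty$. There is an open cube $Q_0$ on which $f$ is bounded away from zero and $r$ does not vanish almost everywhere.

$3^0$. $K$ and its weak derivative $\partial K$ belong to $L_1\cap L_\infty$, and $\|\partial K(\cdot+te)-\partial K\|_1=O(|t|)$.

$4^0$. $\log\sigma_n=O(\log\nu_n)$.

Condition $3^0$ holds for the Gaussian, Epanechnikov and triangular kernels, but not for the uniform kernel. The kernel may change sign. We shall see that $\sigma_n^2=O(n)$, so $4^0$ holds whenever $\nu_n\ge n^\delta$ for some $\delta>0$. By (2) below it also holds whenever $A_n+n\beta_n^2=O(\nu_n)$.

*Notation.* The letters $c,C$ denote positive constants independent of $n$, and the index $n$ is often omitted. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $d_{TV}$ for the supremum of the difference of two laws over Borel sets. The cumulants of $W$ are $\kappa_m$. Define polynomials $P_j$ and the Edgeworth densities by

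$$\exp\Big\{\sum_{m\ge3}\frac{\kappa_m}{\sigma^2}\frac{z^m}{m!}\varepsilon^{m-2}\Big\}=\sum_{j\ge0}P_j(z)\varepsilon^j,\qquad q_{n,s}=\sum_{j=0}^s\sigma^{-j}P_j\Big(-\frac d{dx}\Big)\phi .$$

The first identity is one of formal series in $\varepsilon$. Thus $q_{n,0}=\phi$ and $q_{n,1}(x)=\phi(x)\{1+(x^3-3x)ET_n^3/6\}$.

In the space $L_2(r\,dx)$ put

$$\xi_i(y)=n^{-1/2}\{K_i(\cdot-y)-EK_i(\cdot-X_1)\},\qquad \mu=\sqrt n\,(Ef_n-g_n).$$

Then

$$W=\sum_{i<j}h_{ij}(X_i,X_j)+\sum_i\ell_i(X_i),$$

$$h_{ij}(x,y)=2\langle\xi_i(x),\xi_j(y)\rangle,\qquad \ell_i(y)=\|\xi_i(y)\|^2-E\|\xi_i(X_i)\|^2+2\langle\mu,\xi_i(y)\rangle .$$

Here $Eh_{ij}(x,X_j)=0$ for all $x$, and $E\ell_i(X_i)=0$. Arguments are omitted when they are the observations.

Under $1^0$ we have $\|\xi_i(y)\|^2\le Cb_i/n$. Moreover, the function $\sqrt n\,\xi_i(y)$ has bounded $L_1$ norm, and $E|\sqrt n\,\xi_i(X_i)(u)|\le C$ for all $u$. Hence

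$$|h_{ij}|\le \frac{CA}n,\qquad \sup_xE|h_{ij}(x,X_j)|\le\frac Cn,\qquad|\ell_i|\le C\Big(\frac An+\beta\Big).\tag{1}$$

Since $A/n$ and $\beta$ are bounded,

$$\sigma^2=\sum_{i<j}Eh_{ij}^2+\sum_iE\ell_i^2\le C(A+n\beta^2)\le Cn.\tag{2}$$

Also, uniformly in all arguments,

$$nh_{ij}(x,y)=2G_{ij}(x,y)+O(1),\qquad G_{ij}(x,y)=\int K_i(u-x)K_j(u-y)r(u)\,du.\tag{3}$$

**Lemma 1.** *Assume $1^0$. For every integer $s\ge2$ there are $C_s,\theta_s>0$ such that $|\kappa_m|\le C_s\sigma^2$ for $2\le m\le s$ and, for real $|\theta|\le\theta_s$,*

$$Ee^{\mathrm i\theta W}=\exp\Big\{\sum_{m=2}^s\frac{\kappa_m(\mathrm i\theta)^m}{m!}+R(\theta)\Big\},\qquad|R(\theta)|\le C_s\sigma^2|\theta|^{s+1}.$$

**Proof.** After dividing $W$ by a constant, we may assume that $|h_{ij}|\le1$, $|\ell_i|\le1$ and $E|h_{ij}(x,X_j)|\le1/n$.

*Step 1.* A *diagram* is a connected loopless multigraph on $\{1,\dots,k\}$ with finitely many marks on its vertices. Assign distinct indices $i_1,\dots,i_k$ to the vertices. Let $\Pi$ be the product of a factor $h$ for each edge and a factor $\ell$ for each mark. Keeping only a spanning tree and integrating out its leaves one at a time, we get

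$$\sum_{i_2,\dots,i_k}E|\Pi|\le1\quad\text{for each }i_1.\tag{4}$$

Call the diagram *closed* if it has two marks or a cycle, where a double edge counts as a cycle. A closed diagram has at least $k$ factors, and

$$\sum_{i_1,\dots,i_k}E|\Pi|\le2\sigma^2.\tag{5}$$

Indeed, if there are two marks, keep them and a spanning tree, and use $2|\ell_u\ell_v|\le\ell_u^2+\ell_v^2$. If there is a cycle, choose two of its edges $d,d'$. Keep $d'$ and a spanning tree containing the rest of the cycle, and use $2|h_dh_{d'}|\le h_d^2+h_{d'}^2$. In either case we are left with trees having one squared factor, and leaf integration and (2) give (5).

A diagram that has at least one factor and is not closed either has an unmarked leaf or is a single vertex with one mark. In both cases $E\Pi=0$.

*Step 2.* For nonempty $V\subset\{1,\dots,n\}$ put

$$w_V(z)=E\Big[e^{z\sum_{i\in V}\ell_i}\sum_{G}\prod_{d\in G}(e^{zh_d}-1)\Big]-\mathbf 1\{|V|=1\},$$

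where $G$ runs over the connected simple graphs on $V$. For any array $w=(w_V)$, let $\Xi_U(w)$ be the sum of $\prod w_V$ over all families of pairwise disjoint nonempty subsets of $U$, the empty family contributing $1$. Write $\Xi=\Xi_{\{1,\dots,n\}}$. Expanding $\prod_d\{1+(e^{zh_d}-1)\}$ and using independence gives $Ee^{zW}=\Xi(w(z))$.

Define

$$\|w\|_*=\max_i\sum_{V\ni i}2^{|V|}|w_V|,\qquad\|w\|=\sum_V2^{|V|}|w_V|.$$

Suppose $\|w\|_*\le1$. For $i\in U$ we have

$$\Xi_U=\Xi_{U\setminus i}+\sum_{i\in V\subset U}w_V\,\Xi_{U\setminus V}.$$

Induction on $|U|$ therefore gives $\Xi_U\ne0$ and $|\Xi_U/\Xi_{U\setminus i}-1|\le1/2$. Consequently the derivative of $\log\Xi$ with respect to $w_V$, which is $\Xi_{V^c}/\Xi$, has modulus at most $2^{|V|}$. On the convex set $\|w\|_*\le1$, the branch with $\log\Xi(0)=0$ thus satisfies

$$|\log\Xi(w)-\log\Xi(w')|\le\|w-w'\|.\tag{6}$$

*Step 3.* Put $w'_V=w_V\mathbf 1\{|V|\le s\}$. If $|V|=k$, the coefficient of $z^l/l!$ in $w_V(z)$ is a sum of at most $k^{2l}$ terms $E\Pi$, each with $l$ factors. Only closed diagrams contribute. By (4) and (5), there is $z_s>0$ such that

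$$\|w'(z)\|_*\le1/2,\qquad\|w'(z)\|\le C_s\sigma^2\qquad(|z|\le z_s).$$

By (6), $\log\Xi(w'(z))$ is analytic and bounded by $C_s\sigma^2$ in this disc. Since $w_V(z)=O(z^{|V|})$, its Taylor coefficients up to order $s$ are $\kappa_m/m!$. Cauchy's estimates now prove the bound on $\kappa_m$, and also the required expansion with $\Xi(w'(\mathrm i\theta))$ in place of $Ee^{\mathrm i\theta W}$.

*Step 4.* It remains to restore the sets with $k=|V|>s$. Let $z=\mathrm i\theta$, $|\theta|\le1$. We use Penrose's identity [8]. Fix an order of the edges. The connected graphs with a given minimal spanning tree $\mathcal T$ are exactly those lying between $\mathcal T$ and $\mathcal T\cup\mathcal R(\mathcal T)$, for a certain set $\mathcal R(\mathcal T)$ of further edges. Hence

$$w_V(\mathrm i\theta)=\sum_{\mathcal T}E\Big[\prod_{d\in\mathcal T}(e^{\mathrm i\theta h_d}-1)\prod_{d\in\mathcal R(\mathcal T)}e^{\mathrm i\theta h_d}\prod_{i\in V}e^{\mathrm i\theta\ell_i}\Big].$$

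There are $k^{k-2}$ trees. By (4), the sum of $|w_V|$ over the $k$-sets containing a given index is at most $C^k|\theta|^{k-1}$. Thus $\|w-w'\|_*\le1/2$ for small $\theta$.

Now fix $\mathcal T$ and two of its leaves $u,v$. They are not adjacent, because $k\ge3$. Replace the product over $\mathcal R(\mathcal T)$ by $1$. Then replace $e^{\mathrm i\theta h_d}-1$ by $\mathrm i\theta h_d$ on the two edges at $u$ and $v$. The total error is at most

$$|\theta|^kE\Big[\prod_{d\in\mathcal T}|h_d|\sum_{d\subset V}|h_d|\Big].$$

In the resulting expression $X_u$ occurs only in $e^{\mathrm i\theta\ell_u}$ and in one centred factor $h_d$, and the same is true of $X_v$. We may therefore subtract $1$ from each of $e^{\mathrm i\theta\ell_u}$ and $e^{\mathrm i\theta\ell_v}$ without changing the expectation. This bounds it by $|\theta|^{k+1}E\big[|\ell_u\ell_v|\prod_{d\in\mathcal T}|h_d|\big]$.

All these bounds involve closed diagrams. By (5),

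$$\sum_{|V|=k}|w_V(\mathrm i\theta)|\le\frac{k^{k-2}}{k!}\,k^2|\theta|^k\,2\sigma^2\le2\sigma^2(3|\theta|)^k .$$

So $\|w-w'\|\le C_s\sigma^2|\theta|^{s+1}$ for small $\theta$, and (6) completes the proof. ∎

Under $2^0$, choose concentric closed cubes $Q_1\subset\operatorname{int}Q_2$ and $Q_2\subset Q_0$ with $\int_{Q_1}r>0$. Order the indices by the size of $a_i$. Let $J_2$ consist of the top $\lfloor n/4\rfloor$ indices and $J_1$ of the next $\lfloor n/4\rfloor$. Then $\nu\le b_i\le b_j$ for $i\in J_1$, $j\in J_2$.

**Lemma 2.** *Assume $1^0$ and $2^0$. There is $\tau>0$ such that, with $\Delta_iF(x)=F(x+\tau e/a_i)-F(x)$, for all large $n$ and all $i\in J_1$, $j\in J_2$,*

$$\int_{Q_1}E\{\Delta_ih_{ij}(x,X_j)\}^2dx\ge\frac{cb_i}{n^2}.$$

*Here $\Delta_i$ acts on $x$. In particular, $\sigma^2\ge\sum_{i<j}Eh_{ij}^2\ge c\nu$.*

**Proof.** Put $t=a_j/a_i\ge1$ and $k_t(z)=\int_{|w|\le\rho}t^pK(t(z-w))\,dw$. A change of variables gives

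$$\int_{|y-x|\le\rho/a_i}\Delta_iG_{ij}(x,y)\,dy=\int\{K(z-\tau e)-K(z)\}\,k_t(z)\,r(x+z/a_i)\,dz .$$

We have $|k_t|\le\|K\|_1$. Uniformly in $t\ge1$, $k_t\to1$ locally as $\rho\to\infty$, while for fixed $\rho$, $k_t(z)\to0$ as $|z|\to\infty$. We can therefore choose first $\rho$ and then $\tau$ so that

$$\int\{K(z-\tau e)-K(z)\}k_t(z)\,dz\le-\tfrac12\qquad(t\ge1).$$

Also $\int_{Q_1}r(x+z/a_i)\,dx\to\int_{Q_1}r$ boundedly as $a_i\to\infty$. So the integral of $\Delta_iG_{ij}$ over $\{x\in Q_1,\ |y-x|\le\rho/a_i\}$ is at most $-c$.

This set has measure $C/b_i$. By the Cauchy–Schwarz inequality, the integral of $(\Delta_iG_{ij})^2$ over it is at least $cb_i$. For large $n$ all points involved lie in $Q_2$, where $f\ge c$. The first assertion now follows from (3). It implies $Eh_{ij}^2\ge cb_i/n^2$, and summation over $J_1\times J_2$ gives the second. ∎

**Theorem 1.** *Under $1^0$, whenever $\sigma_n>0$,*

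$$\sup_x|P(T_n\le x)-\Phi(x)|\le C/\sigma_n .$$

*Under $1^0$ and $2^0$ the right side is $O(\nu_n^{-1/2})$, so $T_n\xrightarrow{d}N(0,1)$.*

**Proof.** Lemma 1 with $s=2$ gives

$$|Ee^{\mathrm iuT}-e^{-u^2/2}|\le C\sigma^{-1}|u|^3e^{-u^2/4}\qquad(|u|\le c\sigma).$$

Apply Esseen's smoothing inequality [9, Ch. V] on this interval, and then Lemma 2. ∎

**Corollary 1.** *Suppose that $f$ and $r$ are bounded and piecewise continuous, $\int fr>0$, $K\in L_1\cap L_2$ and $\int K=1$. Let $a_n\to\infty$ be any sequence with $a_n^p=O(n)$. Then $T_n$ is asymptotically normal both for $g_n=f$ and for $g_n=Ef_n$.*

In the setting of [7] one has $A_n=o(n)$, $n\beta_n^2=o(A_n)$ and $A_n=O(\nu_n)$. To check the last relation, put $S_n=\sum_{i\le n}b_i$. The assumption $S_n/(nb_n)\to\gamma_1>0$ gives $S_n/S_{n-1}\le1+C/n$. Hence $S_n\le CS_{\lceil n/2\rceil}\le Cnb_{\lceil n/2\rceil}$, as required.

It follows from (1) and Lemma 2 that $\sigma_n^2\sim\sum_{i<j}Eh_{ij}^2$, which is the normalization of [7, Theorem 2]. That theorem is thus contained in Corollary 1. So is [7, Theorem 3], once the mean and variance are replaced by the deterministic approximations given there.

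**3.** Lemma 1 concerns only bounded frequencies. For an expansion in total variation we must control all the others. Throughout this section $1^0$–$3^0$ are assumed.

Let $\tilde X_j$, $j\in J_2$, be independent copies of the observations. For $i\in J_1$ put

$$\psi_i(x)=\sum_{j\in J_2}\{h_{ij}(x,X_j)-h_{ij}(x,\tilde X_j)\},\qquad\Psi_i=(n/b_i)^{1/2}\psi_i .$$

By $3^0$ these functions are continuously differentiable along $e$. For $B\ge1$, call $i$ *$B$-regular* if

$$\int_{Q_1}(\Delta_i\Psi_i)^2dx\ge B^{-1},\qquad\int_{Q_2}\{\Psi_i^4+a_i^{-2}(\partial\Psi_i)^2\}\,dx\le B.\tag{7}$$

This property depends only on $(X_j,\tilde X_j)_{j\in J_2}$.

**Lemma 3.** *a) For every $M$, all $n\ge n_0(M)$ and $1\le B\le n^{1/4}$, the probability that fewer than half of the indices in $J_1$ are $B$-regular is at most $C_MB^{-M}$.*

*b) If $n$ is large and $i$ is $B$-regular, then for all real $t$*

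$$1-\Big|\int e^{\mathrm it\Psi_i(x)}f(x)\,dx\Big|^2\ge cB^{-14}\min(1,t^2).$$

*Moreover, the set $\{x\in Q_2:|\partial\Psi_i(x)|\ge ca_iB^{-2}\}$ has measure at least $cB^{-5}$.*

**Proof.** We omit the index $i$ from $a_i$, $b_i$, $\Psi_i$ and $\Delta_i$.

a) By Markov's inequality it suffices to bound the probability that one given index is not regular. The argument for (1), applied to $K$ and $\partial K$, gives

$$|h_{ij}|+a^{-1}|\partial_xh_{ij}|\le\frac{Cb}n,\qquad E\{|h_{ij}(x,X_j)|+a^{-1}|\partial_xh_{ij}(x,X_j)|\}\le\frac Cn.\tag{8}$$

Thus $\Psi(x)$ and $a^{-1}\partial\Psi(x)$ are sums of independent centred variables, each bounded by $C(b/n)^{1/2}\le C$, with total variance at most $C$. By Rosenthal's inequality all their moments are bounded uniformly in $x$. Jensen's and Markov's inequalities show that the second condition in (7) fails with probability at most $C_MB^{-M}$.

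For the first condition, work in $L_2(Q_1)$ and write $\Delta\Psi=\sum_{j\in J_2}Y_j$, where

$$Y_j=(n/b)^{1/2}\{\Delta h_{ij}(\cdot,X_j)-\Delta h_{ij}(\cdot,\tilde X_j)\}.$$

Since $f\ge c$ on $Q_2$, (1) gives $\int_{Q_2}|h_{ij}(x,y)|\,dx\le C/n$. Together with (8) this yields $\|Y_j\|^2\le C/n$. By Schur's test it also shows that the kernel $\Delta h_{ij}$ defines an operator from $L_2(Q_1)$ to $L_2(f\,dy)$ of norm at most $C/n$. Hence the eigenvalues $\lambda_l$ of the covariance operator of $\Delta\Psi$ satisfy

$$\max_l\lambda_l\le C/b\le C/\nu,\qquad\sum_l\lambda_l\ge c_0>0,\tag{9}$$

where the second bound comes from Lemma 2.

Let $\mathcal N$ be an independent isonormal Gaussian process on $L_2(Q_1)$. Denote by $E_Y$ the expectation with $\mathcal N$ fixed. Then

$$Ee^{-B\|\Delta\Psi\|^2/2}=E\prod_jE_Y\cos\big(\sqrt B\,\mathcal N(Y_j)\big).$$

Each factor lies in $[0,1]$, because $Y_j$ is a difference of two independent copies. The inequality $\cos y\le1-y^2/2+y^4/24$ bounds the product by

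$$\exp\Big\{-\frac B2\sum_l\lambda_lZ_l^2+B^2F\Big\},\qquad F=\sum_jE_Y\mathcal N(Y_j)^4,$$

where the $Z_l$ are independent standard normal variables. Minkowski's inequality gives $(EF^m)^{1/m}\le C_m/n$ for every $m$. As $B\le n^{1/4}$, we obtain $P(B^2F>1)\le C_MB^{-M}$. Therefore

$$Ee^{-B\|\Delta\Psi\|^2/2}\le C\prod_l(1+B\lambda_l)^{-1/2}+C_MB^{-M}.$$

For large $n$, (9) gives $\lambda_l\le\bar\lambda:=c_0/(2M)$. By concavity,

$$\sum_l\log(1+B\lambda_l)\ge\frac{c_0}{\bar\lambda}\log(1+B\bar\lambda)=2M\log(1+B\bar\lambda).$$

The product is thus at most $C_MB^{-M}$. By Markov's inequality, $P(\|\Delta\Psi\|^2<1/B)\le C_MB^{-M}$.

b) By (7), $\int_{Q_1}(\Delta\Psi)^4\le16B$. Put

$$H=\{x\in Q_1:\ (4|Q_1|B)^{-1/2}\le|\Delta\Psi(x)|\le8B\}.$$

Each of the two excluded ranges contributes at most $1/(4B)$ to $\int_{Q_1}(\Delta\Psi)^2$. Hence, using the Cauchy–Schwarz inequality for the second bound,

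$$\int_H(\Delta\Psi)^2\ge\frac1{2B},\qquad|H|\ge\frac1{64B^3}.\tag{10}$$

Let $\zeta=\int e^{\mathrm it\Psi}f$ and $I=\int_{Q_2}|e^{\mathrm it\Psi}-\zeta|^2dx$. Then $1-|\zeta|^2=\int|e^{\mathrm it\Psi}-\zeta|^2f\ge cI$.

If $|t|\le1/(8B)$, then $|\Delta e^{\mathrm it\Psi}|^2\ge t^2(\Delta\Psi)^2/2$ on $H$. By (10), $I\ge ct^2/B$.

Suppose now that $|t|>1/(8B)$. The integral of $|e^{\mathrm iy}-\zeta|^2$ over any interval of length $L$ is at least

$$L\Big(1-\frac{\sin^2(L/2)}{(L/2)^2}\Big)\ge cL\min(1,L^2).$$

Apply this to the interval with endpoints $t\Psi(x)$ and $t\Psi(x+\tau e/a)$, where $x\in H$. Changing variables, we get

$$\int_0^{\tau/a}\big(|\partial\Psi|\,|e^{\mathrm it\Psi}-\zeta|^2\big)(x+ye)\,dy\ge c|\Delta\Psi(x)|\min\{1,t^2(\Delta\Psi(x))^2\}\ge cB^{-7/2}.$$

Integrating over $H$ and using (10), (7) and the Cauchy–Schwarz inequality,

$$cB^{-13/2}\le\frac\tau a\int_{Q_2}|\partial\Psi|\,|e^{\mathrm it\Psi}-\zeta|^2\le2\tau B^{1/2}I^{1/2}.$$

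So $I\ge cB^{-14}$, which proves the first claim.

Finally,

$$\frac\tau a\int_{Q_2}|\partial\Psi|\ge\int_H|\Delta\Psi|\ge\frac1{16B^2}.$$

For small $c$, the set where $|\partial\Psi|\ge caB^{-2}$ carries at least half of the integral on the left. By (7) and the Cauchy–Schwarz inequality, its measure is at least $cB^{-5}$. ∎

Let $\tilde W$ be obtained from $W$ by replacing $X_j$ with $\tilde X_j$ for all $j\in J_2$. The next two lemmas rest on the identity

$$W-\tilde W=\sum_{i\in J_1}\psi_i(X_i)+\text{terms not involving }(X_i)_{i\in J_1}.\tag{11}$$

**Lemma 4.** *For every $M$, all $n\ge n_0(M)$ and all real $\theta\ne0$,*

$$|Ee^{\mathrm i\theta W}|\le C_M\{\min(n,\theta^2\nu)\}^{-M}.$$

**Proof.** Put $\Lambda=\min(n,\theta^2\nu)$. We may assume $\Lambda\ge1$. Conditioning on the observations outside $J_2$ and using (11), we obtain

$$|Ee^{\mathrm i\theta W}|^2\le Ee^{\mathrm i\theta(W-\tilde W)}\le E\prod_{i\in J_1}\Big|\int e^{\mathrm i\theta\psi_i}f\Big|.$$

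Take $B=\Lambda^{1/30}$ and $t=\theta(b_i/n)^{1/2}$ in Lemma 3b. For a regular index the squared factor is at most

$$1-cB^{-14}\Lambda/n\le1-c\Lambda^{1/2}/n.$$

If at least half of the indices are regular, the product is at most $\exp(-c\Lambda^{1/2})$. Lemma 3a, with a larger $M$, bounds the probability of the opposite event. ∎

**Lemma 5.** *There is $N_0$ such that, for every $M$, all $n\ge n_0(M)$ and all real $\delta$,*

$$d_{TV}(W,W+\delta)\le n^{N_0}|\delta|+C_Mn^{-M}.$$

**Proof.** Choose a smooth function $\omega$ with compact support in $Q_0$ such that $0\le\omega\le f$ and $\omega\ge c$ on $Q_2$. Attach labels $\eta_i\in\{0,1\}$ to the observations in $J_1$, independently, so that

$$P(\eta_i=1,\ X_i\in dx)=\omega(x)\,dx.$$

Let $\partial_i$ denote differentiation in the first coordinate of $X_i$, and put

$$\Gamma=\sum_{i\in J_1}\eta_i(\partial_iW)^2.$$

Define $\tilde\Gamma$ from $\tilde W$ in the same way, with the same labels. Given the labels and the observations outside $J_2$, the variables $\Gamma$ and $\tilde\Gamma$ are independent and identically distributed. By (11),

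$$P(\Gamma<n^{-2})^2\le P(\Gamma<n^{-2},\ \tilde\Gamma<n^{-2})\le P\big(\eta_i|\partial\psi_i(X_i)|<2/n\ \text{ for all }i\in J_1\big).$$

Given $(X_j,\tilde X_j)_{j\in J_2}$, the events indexed by $i$ on the right are independent. Apply Lemma 3 with $B=n^{1/30}$. For a regular index, $|\partial\psi_i|\ge cn^{-1/2-1/15}\ge2/n$ on a subset of $Q_2$ of measure at least $cn^{-1/6}$. The last probability is therefore at most $C_Mn^{-2M}+\exp(-cn^{5/6})$. Hence

$$P(\Gamma<n^{-2})\le C_Mn^{-M}.\tag{12}$$

Next put $S=\sum_j\xi_j(X_j)+\mu$, so that $\partial_iW=2\int(\partial_iS)\,S\,r$. Regard these expressions as functions of the first coordinates of $(X_j)_{j\in J_1}$. By $3^0$ and $A=O(n)$, the function $S$ is bounded and Lipschitz in the $L_\infty$ norm, and $\partial_iS$ is bounded and Lipschitz in the $L_1$ norm. All the constants are at most $n^C$. So $\partial_iW$ is Lipschitz with constant at most $n^C$.

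Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put

$$U_i=\eta_i\,\chi(n^2\Gamma)\,\Gamma^{-1}\,\partial_iW,$$

with $U_i=0$ when $\Gamma=0$. The $U_i$ are bounded and Lipschitz with constants at most $n^C$, and $\sum_iU_i\,\partial_iW=\chi(n^2\Gamma)$.

Let $F$ be smooth with $|F|\le1$. On the event $\eta_i=1$, integrate by parts in the first coordinate of $X_i$ against $\omega$. This gives

$$|E[F'(W)\chi(n^2\Gamma)]|=\Big|\sum_iE[U_i\,\partial_iF(W)]\Big|\le n^{N_0},$$

with $N_0$ independent of $F$. Apply this to the translates of $F$ and integrate over the shift. We obtain

$$|EF(W+\delta)-EF(W)|\le n^{N_0}|\delta|+2P(\Gamma<n^{-2}).$$

Taking the supremum over $F$ and using (12) proves the lemma. ∎

**Theorem 2.** *Let $1^0$–$4^0$ hold, and let $s\ge0$ be an integer.*

*a) The supremum below being over all Borel sets $D$,*

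$$\sup_D\Big|P(T_n\in D)-\int_Dq_{n,s}(x)\,dx\Big|=O(\sigma_n^{-s-1}).$$

*b) For every $M$ there are smooth probability densities $p_n$, at total variation distance $O(n^{-M})$ from the law of $T_n$, such that for every $k\ge0$*

$$\sup_x\big|p_n^{(k)}(x)-q_{n,s}^{(k)}(x)\big|=O(\sigma_n^{-s-1}).$$

**Proof.** b) Let $Z$ be an independent standard normal variable, let $\varepsilon=n^{-N}$, and let $p_n$ be the density of $T+\varepsilon Z$. By (2) and Lemma 5, we can fix $N$ so large that

$$d_{TV}(T,T+\varepsilon Z)=O(n^{-M}),\qquad\varepsilon^2=O(\sigma^{-s-1}).$$

The Fourier transform of $q_{n,s}$ is $\hat q(u)=e^{-u^2/2}\sum_{j\le s}\sigma^{-j}P_j(\mathrm iu)$. By Lemma 1 the coefficients of the $P_j$ are bounded. By Fourier inversion it is enough to prove that

$$\int|u|^k\big|Ee^{\mathrm iuT}e^{-\varepsilon^2u^2/2}-\hat q(u)\big|\,du=O(\sigma^{-s-1}).\tag{13}$$

Multiplying $\hat q$ by $e^{-\varepsilon^2u^2/2}$ changes this integral by $O(\varepsilon^2)$.

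Let $|u|\le\theta_*\sigma$, where $\theta_*$ is a small constant. Lemma 1, with $s+2$ in place of $s$, gives

$$Ee^{\mathrm iuT}=\exp\{-u^2/2+V(1/\sigma)+R\},\qquad V(y)=\sum_{m=3}^{s+2}\frac{\kappa_m}{\sigma^2}\frac{(\mathrm iu)^m}{m!}y^{m-2},$$

with $|R|\le C|u|^{s+3}\sigma^{-s-1}$. For small $\theta_*$ and $0\le y\le1/\sigma$, both $|V(y)|$ and $|R|$ are at most $u^2/8$, and $|V^{(j)}(y)|\le C|u|^{j+2}$ for $j\ge1$. Taylor's formula for $e^{V(y)}$ at $y=0$ yields

$$|Ee^{\mathrm iuT}-\hat q(u)|\le C\sigma^{-s-1}\big(|u|^{s+3}+|u|^{3s+3}\big)e^{-u^2/4}.$$

This range therefore contributes $O(\sigma^{-s-1})$ to (13).

On $|u|>\theta_*\sigma$ the contribution of $\hat q$ is exponentially small. By Lemma 4, for every large $M'$ the remaining contribution is at most

$$C\int_{|u|>\theta_*\sigma}|u|^k\Big\{\Big(\frac{u^2\nu}{\sigma^2}\Big)^{-M'}+n^{-M'}\Big\}e^{-\varepsilon^2u^2/2}du\le C\sigma^{k+1}\nu^{-M'}+Cn^{N(k+1)-M'}.$$

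By $4^0$ and (2), this is $O(\sigma^{-s-1})$ once $M'$ is large enough. This proves (13).

a) Apply b) with $s+1$ in place of $s$, with $M=s+1$ and $k=0$. It gives

$$\int_{|x|\le\sigma}|p_n-q_{n,s+1}|\,dx=O(\sigma^{-s-1}).$$

By Lemmas 1 and 2, every moment of $T+\varepsilon Z$ is bounded in $n$. So $p_n$, like $|q_{n,s+1}|$, has mass $O(\sigma^{-s-1})$ outside $[-\sigma,\sigma]$. Finally, $\|q_{n,s+1}-q_{n,s}\|_1$ and $n^{-s-1}$ are both $O(\sigma^{-s-1})$. ∎

The exceptional mass in b) cannot be avoided in general. If $K$ and $r$ have compact supports and $f>0$ everywhere, then $f_n$ vanishes on the support of $r$ with positive probability, so $T_n$ has an atom.

**4.** We finish by showing that for regular windows the first correction term does not vanish. Write $\hat K$ for the Fourier transform of $K$.

**Theorem 3.** *Let $1^0$–$3^0$ hold, and suppose that $A_n=o(n)$ and $A_n+n\beta_n^2=O(\nu_n)$.*

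*a) We have $\sigma_n^2\asymp A_n$, $ET_n^3\asymp A_n^{-1/2}$, $ET_n^3>0$ for large $n$, and*

$$d_{TV}(T_n,N(0,1))=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,ET_n^3+O(A_n^{-1}),$$

$$\sup_x|P(T_n\le x)-\Phi(x)|=\frac{ET_n^3}{6\sqrt{2\pi}}+O(A_n^{-1}).$$

*b) Suppose further that $a_i=c\,i^\alpha$ with $0<\alpha<1/p$, and that $n\beta_n^2=o(a_n^p)$. Put*

$$I_m=\int(fr)^mdx\cdot\frac1{(2\pi)^p}\int\Big(\int_0^1|\hat K(t^{-\alpha}w)|^2dt\Big)^mdw .$$

*Then $\sigma_n^2\sim2I_2a_n^p$, and*

$$a_n^{p/2}\,d_{TV}(T_n,N(0,1))\to\frac{1+4e^{-3/2}}{3\sqrt\pi}\,\frac{I_3}{I_2^{3/2}} .$$

**Proof.** a) By (2) and Lemma 2, $\sigma^2\asymp A$, so $4^0$ holds. By Lemma 1, $|\kappa_3|\le CA$.

For a lower bound on $\kappa_3=EW^3$, expand the cube. Only closed diagrams with three factors and no unmarked leaf contribute. These are:

- a triangle;
- an edge with both ends marked;
- a triple edge, a double edge with one mark, or a vertex with three marks.

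By (1), $\max(|h_{ij}|,|\ell_i|)\to0$. Removing one factor and applying (5) shows that the diagrams of the last group contribute $o(A)$.

Let $\mathcal C_i$ be the covariance operator of $\xi_i(X_i)$, and put $\mathcal C=\sum_i\mathcal C_i$ and $v_i=E[\ell_i\,\xi_i(X_i)]$. Young's inequality and the boundedness of $f$ and $r$ give $\|\mathcal C_i\|\le C/n$. Also $\operatorname{tr}\mathcal C_i\le CA/n$ and $\|v_i\|^2\le\|\mathcal C_i\|E\ell_i^2$.

The triangles contribute

$$8\sum_{i,j,l\ \text{distinct}}\operatorname{tr}(\mathcal C_i\mathcal C_j\mathcal C_l)=8\operatorname{tr}\mathcal C^3+O(A/n).$$

The marked edges contribute

$$6\Big(\Big\|\sum_iv_i\Big\|^2-\sum_i\|v_i\|^2\Big)\ge-CA/n .$$

By Lemma 2, $2\operatorname{tr}\mathcal C^2\ge\sum_{i<j}Eh_{ij}^2\ge cA$. Hence

$$\operatorname{tr}\mathcal C^3\ge\frac{(\operatorname{tr}\mathcal C^2)^2}{\operatorname{tr}\mathcal C}\ge cA,$$

and so $\kappa_3\ge cA$ for large $n$.

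Both formulas now follow from Theorem 2a with $s=1$, because

$$\frac12\int|x^3-3x|\,\phi(x)\,dx=\frac{1+4e^{-3/2}}{\sqrt{2\pi}},\qquad\max_x|x^2-1|\,\phi(x)=\frac1{\sqrt{2\pi}}.$$

b) Now $\sum_iE\ell_i^2=o(A)$. By the proof of (5), the marked edges contribute $o(A)$ as well. Therefore (3) gives

$$\sigma^2=\frac2{n^2}\sum_{i\ne j}EG_{ij}^2+o(A),\qquad\kappa_3=\frac8{n^3}\sum_{i,j,l\ \text{distinct}}E[G_{ij}G_{jl}G_{li}]+o(A).$$

Here a product that contains an $O(1)$ term from (3) has bounded expectation, since its remaining edges form a forest. Each expectation displayed is $O(A)$.

Consider a cycle of length $m=2$ or $3$ whose indices, divided by $n$, tend to $t_1,\dots,t_m\in(0,1]$. In its expectation, write one observation as $x$ and every other integration variable as $x+z/a_n$. Translation is continuous in measure, and dilation is continuous in $L_1\cap L_2$. By dominated convergence and Parseval's identity, the expectation divided by $A$ tends to

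$$\int(fr)^mdx\cdot\frac1{(2\pi)^p}\int\prod_{l=1}^m|\hat K(t_l^{-\alpha}w)|^2dw .$$

Bounded convergence in $t_1,\dots,t_m$ gives $\sigma^2\sim2I_2A$ and $\kappa_3\sim8I_3A$. Substitution in a) completes the proof. ∎

**Corollary 2.** *For the Rosenblatt–Parzen estimate, let $a_1=\dots=a_n\to\infty$ with $a_n^p=O(n)$, and let $f,r,K,g_n$ satisfy $1^0$–$3^0$. Then Theorem 2 applies if either $a_n\ge n^\delta$ for some $\delta>0$, or $n\beta_n^2=O(a_n^p)$.*

**Remark.** Theorem 1 removes from [6, 7] the monotonicity and regularity of $a_n$, the conditions on the shape of $K$, the smoothness of $f$ and the restriction on the bias. It is related to the general Berry–Esseen bounds for degenerate $U$-statistics in [10, 11]. The principal new result is Theorem 2.

The closest earlier expansions known to us are short ones for distribution functions: for nonrecursive kernel test statistics [12], and for quadratic forms in independent variables [13]. Giné and Mason [14] refined the limit theorem for the Rosenblatt–Parzen estimate in another direction, by a law of the iterated logarithm. We know of no earlier expansion of arbitrary order, or in total variation, for the integrated squared error of either estimate.

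Several tools come from elsewhere. Lemma 1 uses the polymer representation of Gruber and Kunz [15], an induction of the kind used by Dobrushin [16], and Penrose's identity [8]; see [17] for a survey of cumulant methods. The symmetrization in Lemma 4 is due to Götze [18]. Splitting off a smooth part of the density and then integrating by parts, as in Lemma 5, follows Bally and Caramellino [19]. Small-ball estimates obtained from a spread-out spectrum, as in Lemma 3a, have a Gaussian counterpart in [20].
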